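# The Exact Tolerance of Feedback Optimization to Gradient Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much gradient error a projected gradient-flow controller tolerates while steering an exponentially stable nonlinear plant to the solutions of a smooth optimization problem with convex input constraints. An unknown disturbance shifts the steady state additively, and the gradient error is bounded by $\gamma\|z\|+\delta$, where $z$ is the tracking error. We prove that some controller gain makes the loop exponentially input-to-state stable (ISS) if and only if $\gamma<\sigma$, where $\sigma$ is the error-bound constant of the steady-state problem. This holds for each individual plant and cost, without convexity of the cost or uniqueness of the optimizer. We also give an explicit condition on the gain and an explicit $L_2$ bound. Both are exact in the worst case over unconstrained problems whose cost may couple inputs and states. For strongly convex problems, the asymptotic error under constant disturbances approaches, at low gain, the best worst-case value of any controller. The results are applied to state perception and to a nonconvex problem in epidemic control.

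## I. Introduction

Optimization algorithms can serve as feedback controllers that drive a physical system to an efficient operating point despite unmeasured disturbances [2]. When states are inferred from images, or costs are learned from data, the controller receives a wrong gradient. The error often grows with the distance from the operating point, so it can destabilize the loop as well as bias it.

Cothren, Bianchin, and Dall'Anese [1, Thm. 1] studied errors of size $\gamma\|z\|+\delta$ in a projected gradient flow connected to a nonlinear plant. They gave sufficient conditions for exponential ISS: the cost is strongly convex, $\gamma$ is below a threshold that depends on a Lyapunov function of the plant, and the gain is below a threshold that vanishes with the strong convexity constant. Here we keep their controller and their error model, and find a condition that is both necessary and sufficient.

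*Prior works.* For exact gradients and constant disturbances, Hauswirth et al. [3] proved convergence to critical points under a gain bound that does not involve strong convexity. Their Lyapunov function adds the cost to a Lyapunov function of the plant. We use the same device, and our gain condition reduces to theirs at $\gamma=0$. Tracking bounds for contracting plants are given in [4]. Linear convergence of discrete-time loops with averaged, metrically subregular reduced dynamics is proved in [5]. Gain restrictions can be removed under a dominance condition [6] or with an estimator [7]. Sufficient robustness conditions are available for sampled-data perception [8], inexact sensitivities [9], and noisy algorithms [10]. To our knowledge, the largest tolerable $\gamma$ and its exact trade-off with the gain have not been determined for a loop containing a dynamic plant.

Without a plant, ISS of gradient flows follows from Polyak–Łojasiewicz (PL) conditions [11], [12]. Robust stability of subgradient systems is studied in [13] in connection with stability radii and error bounds, so we do not claim that connection for isolated flows. Gokhale, Davydov, and Bullo [14] proved exponential decay of the cost along proximal gradient flows under the proximal PL inequality of [15]. Our inequality (18) extends their estimate to inexact gradients. The relations among error bounds, PL inequalities, and quadratic growth are known [15], [16], and Lemma 1 derives the versions we need. We also borrow the use of the Moreau envelope as a Lyapunov function from [17], and the treatment of gradients at shifted points from [18].

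*Contributions.* The paper makes three contributions.

First, we show that the ISS estimate of [1] holds for some gain if and only if $\gamma<\sigma$, where $\sigma$ depends only on the steady-state problem. The cost may be nonconvex and may have many optimizers. No regularity of the optimal trajectory is assumed.

Second, we give a gain condition and an $L_2$ bound, and prove that neither can be improved in terms of the constants it involves. The extremal examples are unconstrained and have costs that couple inputs and states. For the separable costs of [1], the gain condition is sharp within a factor of at most two. For strongly convex problems, we match our low-gain asymptotic error with a lower bound valid for all controllers.

Third, we treat state estimates of accuracy $\varepsilon$, for convex separable costs, linear steady-state maps, and constant disturbances. If the composite cost is $\mu$-strongly convex, the input error is of order $\varepsilon/\sqrt\mu$, compared with $\varepsilon/\mu$ in [1]. The constant is optimal in the low-gain limit.

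*Organization.* Section II formulates the problem. Section III contains the main theorem and the lower bounds. Section IV treats state perception, Section V gives an example, and Section VI concludes. The main theorem is proved in the Appendix.

## II. Preliminaries and Problem Formulation

*Notation.* The Euclidean norm is $\|\cdot\|$. For a signal $v$, we write $\|v\|_T:=(\int_0^T\|v\|^2dt)^{1/2}$. For a closed convex set $\mathcal C$, $\Pi_{\mathcal C}$ is the projection and $N_{\mathcal C}$ the normal cone. Thus $p=\Pi_{\mathcal C}(v)$ if and only if $p\in\mathcal C$ and $v-p\in N_{\mathcal C}(p)$. Differentiability on a set means differentiability on a neighborhood of it. Differential inequalities hold almost everywhere.

### A. Plant Model

Consider
$$\dot x=f(x,u,w_t),\tag{1}$$
where $f$ is continuous, $x$ lies in an open set $\mathcal X_0\subseteq\mathbb R^n$, and $u\in\mathcal U_c\subseteq\mathbb R^m$. The disturbance $t\mapsto w_t\in\mathcal W_c$ is locally absolutely continuous.

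**Assumption 1 (Steady states).** There is a map $h(u,w)=h_u(u)+h_w(w)\in\mathcal X_0$ with $f(h(u,w),u,w)=0$ on $\mathcal U_c\times\mathcal W_c$. The map $h_u$ is $C^1$ and $\ell_h$-Lipschitz, and $h_w$ is $\ell_w$-Lipschitz.

Let $H(u)$ be the Jacobian of $h_u$, and let $\lambda:=(1+\ell_h^2)^{1/2}$. We call $y:=\|x-h(u,w)\|$ the *lag*.

**Assumption 2 (Stability of the plant).** There are a $C^1$ function $S(x,u,w)$ and positive constants $s_1,s_2,s_3,\beta$ such that, on $\mathcal X_0\times\mathcal U_c\times\mathcal W_c$ and for all $v\in\mathbb R^m$,
$$s_1y^2\le S\le s_2y^2,\qquad \|\partial_wS\|\le s_3y,\qquad \partial_xS\,f+\partial_uS\,v\le\beta^2\|v\|^2-y^2.$$

Along solutions, this gives
$$\dot S\le\beta^2\|\dot u\|^2-y^2+s_3y\|\dot w\|.\tag{2}$$

**Remark 1 (Exponentially stable plants).** Under the hypotheses of [1], Lemma 1 of that paper provides a function $W$ with $d_1y^2\le W\le d_2y^2$, $\partial_xW f\le-d_3y^2$, $\|\partial_uW\|\le d_5y$, and $\|\partial_wW\|\le d_6y$. Assumption 2 then holds with $S=2W/d_3$ and $\beta=d_5/d_3$, because $-2y^2+2\beta y\|v\|\le\beta^2\|v\|^2-y^2$.

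### B. Target Optimization Problem

Given a closed convex set $\mathcal C\subseteq\mathcal U_c$, the goal is to track the solutions of
$$\min_{u\in\mathcal C}\ \Phi(u,w_t),\qquad \Phi(u,w):=\Psi(u,h(u,w)).\tag{3}$$
The cost is *separable* if $\Psi(u,x)=\phi(u)+\psi(x)$, as in [1]. Define
$$F(x,u):=\nabla_u\Psi(u,x)+H(u)^\top\nabla_x\Psi(u,x),\qquad g(u,w):=\nabla_u\Phi(u,w)=F(h(u,w),u).$$

**Assumption 3 (Smoothness and solvability).** The function $\Psi$ is $C^1$. The map $F$ is $L$-Lipschitz in $x$, and $g$ is $\ell$-Lipschitz in $u$. For every $w\in\mathcal W_c$, the set $\mathcal U^*(w)$ of minimizers of (3) is nonempty. For some $w$, it differs from $\mathcal C$.

Both Lipschitz conditions are also used in [1], where $\psi$ is $\ell_x$-smooth and $L=\ell_h\ell_x$.

Let $\mathcal Z^*(w):=\{(h(p,w),p):p\in\mathcal U^*(w)\}$. The *tracking error* $z$ is the difference between $(x,u)$ and a nearest point of $\mathcal Z^*(w_t)$. For a unique optimizer, $z=(x-x_t^*,u-u_t^*)$. We also set
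$$\Delta:=\Phi(u,w)-\min_{\mathcal C}\Phi(\cdot,w),\qquad r:=\operatorname{dist}(u,\mathcal U^*(w)),\qquad \zeta:=\operatorname{dist}\big((h(u,w),u),\mathcal Z^*(w)\big).$$
By Assumption 1, $\zeta$ is $\lambda$-Lipschitz in $u$, and
$$r\le\zeta\le\lambda r,\qquad r\le\|z\|\le y+\zeta,\qquad y\le\lambda\|z\|.\tag{4}$$

The *error-bound constant* of (3) is
$$\sigma:=\inf\frac{\Gamma(u,w)}{\zeta(u,w)},\qquad \Gamma(u,w):=\operatorname{dist}\big(0,\,g(u,w)+N_{\mathcal C}(u)\big).\tag{5}$$
Here and below, infima run over $w\in\mathcal W_c$ and $u\in\mathcal C\setminus\mathcal U^*(w)$. We do not assume $\sigma>0$.

### C. Regulation with Inexact Gradients

The closed loop is
$$\dot x=f(x,u,w_t),\qquad \dot u=\Pi_{\mathcal C}\{u-\eta(F(x,u)+e)\}-u,\tag{6}$$
with gain $\eta>0$. The error $e$ is any measurable, locally bounded signal, which includes errors of the form $e(x,u)$. A *solution* is a locally absolutely continuous solution with values in $\mathcal X_0\times\mathcal U_c$.

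We say that $\eta$ *tolerates* $\gamma\ge0$ if there are $\alpha,\kappa_1,\kappa_2,\kappa_3>0$ with the following property. For every $\delta>0$ and every disturbance, each solution along which
$$\|e\|\le\gamma\|z\|+\delta\tag{7}$$
satisfies, on its interval of definition,
$$\|z(t)\|\le\kappa_1e^{-\alpha t/2}\|z(0)\|+\kappa_2\operatorname*{ess\,sup}_{0\le\tau\le t}\|\dot w_\tau\|+\kappa_3\delta.\tag{8}$$
This is the estimate in [1, Thm. 1].

**Problem 1 (Error tolerance).** Find all $\gamma$ that some gain tolerates, and quantify the admissible gains.

**Remark 2 (Regional validity).** Suppose, as in [1], that $\mathcal X_0$ contains the $r_0$-neighborhood of the equilibria. If the right side of (8) is bounded by a constant smaller than $r_0$, then $x$ stays away from the boundary of $\mathcal X_0$. Also, $u$ stays in $\mathcal C$ if it starts there. If the assumptions hold globally, (8) places no restriction on the initial state.

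## III. Exact Analysis of Gradient-Flow Controllers with Gradient Error

### A. Main Result

For $u\in\mathcal C$, consider the stationarity measure of [15],
$$D(u,w):=\max\{-2g(u,w)^\top v-\|v\|^2:\ u+\eta v\in\mathcal C\},$$
and define
$$\sigma_\eta:=\inf\frac{\sqrt D}{\zeta},\qquad \mu_\eta:=\inf\frac{D}{2\Delta},\qquad \chi:=\inf\frac{2\Delta}{\zeta^2}.$$
If $\mathcal C=\mathbb R^m$, then $D=\|g\|^2$ and $\sigma_\eta=\sigma$.

**Lemma 1 (Constants of the steady-state problem).** Let Assumptions 1 and 3 hold.

(a) If $\sigma>0$, then for every $\eta>0$,
$$\frac{\sigma}{1+\eta(\ell+\lambda\sigma)}\le\sigma_\eta\le\sigma,\qquad \mu_\eta>0,\qquad \chi\ge\frac{\sigma}{2\lambda}.$$

(b) If every $\Phi(\cdot,w)$ is $\mu$-strongly convex on $\mathcal C$, then
$$\mu_\eta\ge\min\{\mu,1/\eta\},\qquad \chi\ge\mu/\lambda^2,\qquad \sigma_\eta^2\ge\mu_\eta\chi,\qquad \sigma\ge\mu/\lambda.$$

*Proof.* Fix $w$ and $u\in\mathcal C$. If $\mathsf n\in N_{\mathcal C}(u)$ and $u+\eta v\in\mathcal C$, then $\mathsf n^\top v\le0$. Hence $D\le\|g+\mathsf n\|^2$, and $\sigma_\eta\le\sigma$.

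The maximum defining $D$ is attained at $v_0=(p_0-u)/\eta$, where $p_0=\Pi_{\mathcal C}(u-\eta g)$. Since $-(v_0+g)\in N_{\mathcal C}(p_0)$ and $u\in\mathcal C$, we have $-g^\top v_0\ge\|v_0\|^2$. Therefore
$$\|v_0\|^2\le D.\tag{9}$$
The same inclusion gives $\Gamma(p_0)\le(1+\eta\ell)\|v_0\|$. If $\sigma>0$, then
$$\zeta(u)\le\zeta(p_0)+\lambda\eta\|v_0\|\le\Big(\frac{1+\eta\ell}{\sigma}+\lambda\eta\Big)\sqrt D,$$
which is the lower bound on $\sigma_\eta$.

Let $u^*$ be a minimizer nearest to $u$, and let $0<k\le1/\eta$. The choice $v=k(u^*-u)$ gives $2g^\top(u-u^*)\le D/k+kr^2$. By smoothness,
$$2\Delta\le D/k+(k+\ell)r^2.$$
Since $r^2\le D/\sigma_\eta^2$, it follows that $\mu_\eta>0$.

For any $k>0$, let $p$ minimize the coercive function $\Delta(\cdot)+k\|\cdot-u\|$ over $\mathcal C$. Then $\Gamma(p)\le k$ and $\|p-u\|\le\Delta(u)/k$. Thus $\zeta(u)\le k/\sigma+\lambda\Delta(u)/k$. Optimizing over $k$ gives $\zeta^2\le4\lambda\Delta/\sigma$, which completes (a).

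Under strong convexity, the bound on $2\Delta$ holds with $-\mu$ in place of $\ell$, and we take $k=\min\{\mu,1/\eta\}$. Moreover, $2\Delta\ge\mu r^2\ge\mu\zeta^2/\lambda^2$. The inequality $\sigma_\eta^2\ge\mu_\eta\chi$ follows from the definitions. Taking $\eta\le1/\mu$ gives $\sigma\ge\sigma_\eta\ge\mu/\lambda$. ∎

For $\sigma>0$, define
$$\theta:=\Big(\frac{\gamma^2}{\sigma_\eta^2}+\eta^2\beta^2(L+\gamma)^2\Big)^{1/2},\tag{10}$$
$$a:=\min\Big\{\eta\mu_\eta,\frac1{s_2},1\Big\},\qquad c_1:=4+\eta(\ell+\gamma\lambda),\qquad c_2:=\frac1\eta\Big(\frac{2L\ell_w}{\sigma_\eta}+\frac{s_3}{\beta}\Big).$$

**Theorem 1 (Exact error tolerance and transient bounds).** Consider (6) under Assumptions 1–3, and let $\gamma\ge0$.

(i) Some gain tolerates $\gamma$ **if and only if $\gamma<\sigma$**. In that case every sufficiently small gain does, and the constants can be chosen so that $\kappa_1$, $\eta\kappa_2$, $\kappa_3$, and $\eta/\alpha$ stay bounded as $\eta\to0$. At every gain, any valid $\kappa_3$ is at least $1/(\sigma-\gamma)$.

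(ii) If $\sigma>0$ and $\theta<1$, then $\eta$ tolerates $\gamma$. One valid choice of constants is
$$\alpha=(1-\theta)a,\qquad \kappa_3=\frac1{1-\theta}\Big(\frac{\eta}{a\chi}+\frac{\eta^2\beta^2}{as_1}\Big)^{1/2},$$
$$\kappa_2=c_2\kappa_3,\qquad \kappa_1=\lambda+\frac{\kappa_3}{\eta}\Big(\frac\lambda\beta+2c_1\Big).$$

(iii) Suppose $\sigma>0$ and $\eta\beta L<1$. Let $\gamma_\eta$ be the positive value of $\gamma$ at which $\theta=1$. There is a constant $\kappa_0$ such that, for every error signal and every solution on $[0,T]$,
$$\gamma_\eta\|z\|_T\le\|e\|_T+c_2\|\dot w\|_T+\kappa_0\|z(0)\|.\tag{11}$$
Moreover, $\gamma_\eta\to\sigma$ as $\eta\to0$.

The proof is given in the Appendix.

The constant $\sigma$ is the infimum of the relative error sizes that can create a non-optimal equilibrium. Part (i) says that, at low gain, no smaller error can destabilize the loop in any other way. These equilibria also show that the $L_2$ gain from $e$ to $z$ is at least $1/\sigma$. By (iii), this gain therefore tends to exactly $1/\sigma$ for every plant and cost with $\sigma>0$.

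**Remark 3 (Comparison with [1]).** Take a $\mu$-strongly convex problem with $\ell_h=1$ and the constants of [1], so that $\mu,L\le\ell$. The conditions of [1, Thm. 1] imply
$$\gamma<\frac{\mu}{2\sqrt2},\qquad \eta<\min\Big\{\frac{2\mu}{\ell^2},\frac{\mu}{2\beta\ell^2}\Big\}.$$
For these $\gamma$, Theorem 1 admits every $\eta\le\min\{2/\mu,1/(2\beta\ell)\}$, a range larger by a factor of at least $\ell/\mu$. Indeed, Lemma 1(b) gives $\sigma_\eta\ge\mu/2$, so $\theta^2\le\frac12+\frac14(1+\frac1{2\sqrt2})^2<1$. At low gain, the tolerance rises to $\sigma\ge\mu/\sqrt2$.

For large $\ell_h$, the threshold printed in [1] needs a correction. Take $\dot x=-x+\ell_hu$, $\Psi=u^2/2$, and $W=y^2$. That threshold is then $s/(5\sqrt2)$ with $s\in(0,1)$, whereas $\sigma=1/\lambda$. The discrepancy arises because the proof in [1] estimates $(x-h(u,w),u-u^*)$ in place of $z$.

### B. Sharpness of the Gain Condition

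At larger gains, errors smaller than $\sigma\|z\|$ can sustain oscillations. The next result shows that (10) locates their onset in the worst case. The constants $\ell_h$ and $\ell$ are not prescribed in it.

**Proposition 1 (Oscillations beyond the threshold).** Let $\sigma_0,\beta,\eta,\gamma>0$ and $L\ge0$ satisfy
$$\gamma^2/\sigma_0^2+\eta^2\beta^2(L+\gamma)^2>1.\tag{12}$$
There are a disturbance-free linear plant with four states and two inputs, and a quadratic cost with strongly convex $\Phi$ on $\mathcal C=\mathbb R^2$, such that:

- Assumptions 1–3 hold with the given $\beta$ and $L$, and $\sigma=\sigma_\eta=\sigma_0$;
- for a linear error with $\|e\|\le\gamma\|z\|$, the loop (6) has a nonzero periodic solution.

If (12) holds with $\max\{L,\gamma\}$ in place of $L+\gamma$, the cost can be taken separable.

*Proof.* Choose $b$ slightly below $\min\{\beta,1/(\eta L)\}$, so that (12) still holds with $b$ in place of $\beta$. Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $j$. We fix $k,\omega>0$ and $c,K\in\mathbb C$ below, with $|c|=b$ and $|K|=L$. The parameter $\epsilon>0$ is chosen last.

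*Plant.* Let $h(u)=(ku,-\epsilon cu)$ and $Q\xi=(\xi_1+\xi_2,\epsilon\xi_2)$. With $\xi:=Q^{-1}(x-h(u))$, define $\dot x=Q\operatorname{diag}(-1/\epsilon,\,j\omega-1)\,\xi$. Then
$$\dot\xi_1=-\xi_1/\epsilon-(k+c)\dot u,\qquad \dot\xi_2=(j\omega-1)\xi_2+c\dot u.$$
Young's inequality gives
$$\epsilon\tfrac{d}{dt}|\xi_1|^2\le-|\xi_1|^2+\epsilon^2|k+c|^2|\dot u|^2,\qquad \tfrac{d}{dt}|\xi_2|^2\le-|\xi_2|^2+b^2|\dot u|^2,$$
and $y^2\le(1+1/\epsilon)|\xi_1|^2+(1+\epsilon+\epsilon^2)|\xi_2|^2$. Thus $S=(1+\epsilon)|\xi_1|^2+(1+\epsilon+\epsilon^2)|\xi_2|^2$ satisfies
$$\dot S\le-y^2+(b^2+O(\epsilon))|\dot u|^2.$$
Since $b<\beta$, Assumption 2 holds for small $\epsilon$.

*Cost.* Let $\mu=\sigma_0(1+k^2+\epsilon^2b^2)^{1/2}$ and
$$\Psi=\tfrac\mu2|u|^2+\operatorname{Re}\big(\bar uK(x_1-ku)\big).$$
Then $\Phi=\frac\mu2|u|^2$, $F=\mu u+K(x_1-ku)$, and $\sigma=\sigma_0$.

*Orbit.* The plant has the periodic solution
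$$u=e^{j\omega t},\qquad \xi_2=j\omega cu,\qquad \xi_1=-\frac{j\omega(k+c)}{j\omega+1/\epsilon}\,u.$$
It solves (6) with $e=-\dot u/\eta-F$. Both $e=e_0e^{j\omega t}$ and $z=z_0e^{j\omega t}$ rotate at frequency $\omega$. Put $\lambda_0=(1+k^2)^{1/2}$. As $\epsilon\to0$,
$$|e_0|\to|\sigma_0\lambda_0+j\omega/\eta+j\omega cK|,\qquad \|z_0\|\to(1+|k+j\omega c|^2)^{1/2}.$$

For $\varphi\in(0,\pi/2)$, choose
$$\varrho=\frac{\sigma_0\lambda_0}{\cos\varphi},\qquad \omega=\eta\varrho\sin\varphi,\qquad jc=b,\qquad K=-Le^{j\varphi}.$$
The first limit is $\varrho(1-\eta bL\sin\varphi)$. By Cauchy–Schwarz, the second is at least $\lambda_0+kb\omega/\lambda_0$. Hence $|e_0|<\gamma\|z_0\|$ for small $\epsilon$, provided that
$$\frac\gamma{\sigma_0}\cos\varphi+\eta b\Big(L+\frac{k}{\lambda_0}\gamma\Big)\sin\varphi>1.$$
By (12), this holds for a suitable $\varphi$ and large $k$. The linear error $e(z)=e_0z_0^{\mathsf H}z/\|z_0\|^2$ has norm below $\gamma$ and generates the orbit.

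*Separable costs.* If $L<\gamma$, apply the construction with $L=0$. If $L\ge\gamma$, choose $b$ as above with $\gamma^2/\sigma_0^2+\eta^2b^2L^2>1$, and take
$$\Psi=\tfrac{\mu+Lk}{2}|u|^2-\tfrac{L}{2k}|x_1|^2,\qquad jc=be^{j\varphi}.$$
Then $\Phi$ and $F$ are as before with $K=-L$. The first limit is unchanged, and the second is at least $\lambda_0$. It suffices that $(\gamma/\sigma_0)\cos\varphi+\eta bL\sin\varphi>1$, which holds for some $\varphi$. ∎

These orbits violate (8) as $\delta\to0$. They also show that $\gamma_\eta$ in (11) cannot be replaced by a larger function of $(\sigma_\eta,\beta,L,\eta)$. Since they can be scaled down, they persist under any constraint set containing a neighborhood of the origin.

### C. A Lower Bound for Arbitrary Controllers

For $\mu$-strongly convex problems and $\gamma<\mu/\lambda$, Lemma 1(b) shows that the constant in Theorem 1(ii) satisfies
$$\limsup_{\eta\to0}\kappa_3\le\frac{1}{\mu/\lambda-\gamma}.\tag{13}$$
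No other controller has a better worst-case guarantee.

**Proposition 2 (Minimax asymptotic error).** Fix $\mu,\delta>0$ and $\ell_h,\gamma\ge0$. Let $\varrho>0$ satisfy $(\mu/\lambda-\gamma)\varrho\le\delta$. Consider any deterministic controller that knows the plant, measures $x$, and learns about the cost only through the function $F+e$. There is a $\mu$-strongly convex problem, with an error satisfying (7), on which $\limsup_{t\to\infty}\|z(t)\|\ge\varrho$.

*Proof.* Take $\dot x=-x+\ell_hu$, $\mathcal C=\mathbb R$, and the two costs $\Psi_\pm=\frac\mu2(u\mp\varrho/\lambda)^2$. Their optimal pairs are $2\varrho$ apart, so $\|z_+\|+\|z_-\|\ge2\varrho$ everywhere. With $b_\pm:=\gamma\|z_\pm\|+\delta$,
$$|F_+-F_-|=2\mu\varrho/\lambda\le b_++b_-.$$
Therefore $\hat F=(b_-F_++b_+F_-)/(b_++b_-)$ satisfies $|\hat F-F_\pm|\le b_\pm$. Given $\hat F$, the controller produces the same trajectory for both costs. For at least one of them, $\limsup\|z\|\ge\varrho$. ∎

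## IV. Optimization with State Perception

### A. Controller Description

Suppose that a perception map, such as a trained neural network, returns an estimate $\hat x$ with $\|\hat x-x\|\le\varepsilon$. The controller of [1, Alg. 1] is
$$\dot u=\Pi_{\mathcal C}\{u-\eta F(\hat x,u)\}-u.\tag{14}$$
Theorem 1 applies with $\gamma=0$ and $\delta=L\varepsilon$ whenever $\sigma>0$ and $\eta\beta L<1$. This reduction, which is the one used in [1], treats the gradient error as arbitrary. For convex costs, its structure gives a better dependence on $\mu$.

### B. Analysis of the Controller

**Proposition 3 (Square-root law for state perception).** Let Assumptions 1–3 hold with $h_u(u)=Hu$, $\Psi=\phi+\psi$, and $L=\|H\|\ell_x$. Assume that $\phi$ is convex, $\psi$ is convex and $\ell_x$-smooth on $\mathbb R^n$ with $\ell_x>0$, and $\Phi$ is $\mu$-strongly convex. Let $w$ be constant, $u(0)\in\mathcal C$, and $\eta\beta L<1$. Choose any $k\ge\eta$ with
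$$\vartheta:=\eta\beta(L^2+\ell_x/k)^{1/2}<1.$$
Then every solution of (1), (14) on $[0,\infty)$ satisfies
$$\limsup_{t\to\infty}\|u-u^*\|^2\le\frac{\ell_x+kL^2}{1-\vartheta}\max\Big\{\frac1\mu,\frac{\eta s_2}{1-\vartheta}\Big\}\varepsilon^2.\tag{15}$$
For $k=\eta\to0$, the right side tends to $\ell_x\varepsilon^2/\mu$. No deterministic controller that measures only $\hat x$ and does not know $w$ guarantees a smaller value on this class.

*Proof.* Write $\hat g=F(\hat x,u)$, $v=\dot u/\eta$, and $\tilde u=u-u^*$. Then $\mathsf n:=-(v+\hat g)\in N_{\mathcal C}(u+\eta v)$. Since $u,u^*\in\mathcal C$,
$$\mathsf n^\top v\ge0,\qquad v^\top\tilde u\le-\hat g^\top\tilde u+\eta\,\mathsf n^\top v.$$
As in [18], expand $\psi$ at $\hat x$. Bound $\psi(x^*)$ from below by convexity and $\psi(h(u,w))$ from above by smoothness. Together with convexity of $\phi$, this gives
$$\hat g^\top\tilde u\ge\Delta-\tfrac{\ell_x}{2}(y+\varepsilon)^2.$$
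Also, $\|\hat g-g\|\le L(y+\varepsilon)$, so
$$2g^\top v\le-2\,\mathsf n^\top v-\|v\|^2+L^2(y+\varepsilon)^2.$$

Let $A=\ell_x+kL^2$, $Y=y/(\eta\beta)$, and
$$V=\frac{\|\tilde u\|^2+2k\Delta}{\eta}+\frac{kS}{\eta^2\beta^2}.$$
Using (2), $k\ge\eta$, and $(y+\varepsilon)^2\le y^2/\vartheta+\varepsilon^2/(1-\vartheta)$, we obtain
$$\dot V\le-2\Delta+A(y+\varepsilon)^2-kY^2\le-2\Delta-k(1-\vartheta)Y^2+\frac{A\varepsilon^2}{1-\vartheta}.$$
Strong convexity gives
$$\frac{1+k\mu}{\eta}\|\tilde u\|^2\le V\le\frac{1+k\mu}{\eta\mu}\,2\Delta+ks_2Y^2.$$
The comparison lemma now yields (15).

For the lower bound, take $\dot x=-x+\sqrt{\mu/\ell_x}\,u+w$, $\phi=0$, $\psi=\ell_xx^2/2$, and $\mathcal C=\mathbb R$. Let $x(0)=w=\pm\varepsilon$ and $\hat x=x-w$. The controller sees the same signal for both signs, while $u^*=\mp\varepsilon\sqrt{\ell_x/\mu}$. ∎

The input error bounds in [1] are of order $\ell_h\ell_x\varepsilon/\mu$. This is $(\ell_h^2\ell_x/\mu)^{1/2}$ times the optimal value $\varepsilon\sqrt{\ell_x/\mu}$.

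## V. Application to Epidemic Control

Consider the susceptible-infected-susceptible model used in [1],
$$\dot x=bu(1-x)x-cx,$$
where $x$ is the infected fraction, $u$ is the contact level, and $R_0=b/c>1$. Let $\mathcal C=\mathcal U_c=[\underline u,1]$ with $1/R_0<\underline u<1$. Then
$$h(u)=1-\frac1{R_0u},\qquad \dot x=-bux\,(x-h(u)).$$
For $0<\underline x<h(\underline u)$, the interval $\mathcal X_0=(\underline x,1)$ is forward invariant. Assumptions 1 and 2 hold with
$$\ell_h=\frac1{R_0\underline u^2},\qquad S=\frac{y^2}{b\,\underline u\,\underline x},\qquad \beta=\frac{\ell_h}{b\,\underline u\,\underline x}.$$

Take $\Psi=\frac12(x-x^{\rm ref})^2$, where $x^{\rm ref}=h(u^*)$ and $u^*\in(\underline u,1)$. Then $L=\ell_h$ and $g(u)=(u-u^*)/(R_0^2u^*u^3)$. This gradient decreases for $u>3u^*/2$. When $u^*<2/3$, the cost is thus nonconvex, and [1, Thm. 1] does not cover the controller acting on $u$.

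On $\mathcal C$ we have $\Gamma=|g|$, and
$$\frac{\Gamma(u)}{\zeta(u)}=\frac1{R_0u^2\sqrt{1+(R_0u^*u)^2}}.$$
The ratio is smallest at $u=1$. By Theorem 1, some gain tolerates $\gamma$ if and only if
$$\gamma<\frac{1}{R_0\sqrt{1+(1-x^{\rm ref})^{-2}}}.$$

## VI. Conclusions

For stable plants and smooth costs satisfying Assumptions 1–3, the error tolerance of projected gradient-flow feedback equals the error-bound constant of the steady-state problem. The condition $\theta<1$ describes how much tolerance remains at a given gain, and it is exact in the worst case over unconstrained problems. Two finite-gain questions remain open: whether the factor of at most two for separable costs can be closed, and whether constraints force the replacement of $\sigma$ by $\sigma_\eta$. We make no optimality claim for $\alpha$, $\kappa_1$, or $\kappa_2$.

## Appendix: Proof of Theorem 1

The proof has eight steps. Steps 1 and 8 prove (i), and Steps 2–7 prove (ii) and (iii).

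*(1 – Necessity)* Suppose that $\eta$ tolerates $\gamma$. Fix a constant $w$ and $\bar u\in\mathcal C\setminus\mathcal U^*(w)$. Write $\bar\Gamma$ and $\bar\zeta>0$ for the values of $\Gamma$ and $\zeta$ there. Choose $\mathsf n\in N_{\mathcal C}(\bar u)$ such that $\bar e:=-(g(\bar u,w)+\mathsf n)$ has norm $\bar\Gamma$.

For $\delta>\max\{0,\bar\Gamma-\gamma\bar\zeta\}$, the Lipschitz error
$$e(x,u)=\frac{\gamma\|z\|+\delta}{\gamma\bar\zeta+\delta}\,\bar e$$
satisfies (7) everywhere. Since $\Pi_{\mathcal C}(\bar u+\eta\mathsf n)=\bar u$, the point $(h(\bar u,w),\bar u)$ is an equilibrium of (6).

Let $t\to\infty$ in (8), and then let $\delta$ decrease to its lower limit. This gives $\bar\zeta\le\kappa_3\max\{0,\bar\Gamma-\gamma\bar\zeta\}$, so $\bar\Gamma\ge(\gamma+1/\kappa_3)\bar\zeta$. Hence $\sigma\ge\gamma+1/\kappa_3$. This proves necessity and the lower bound on $\kappa_3$.

From now on, assume $\sigma>0$.

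*(2 – Effect of the disturbance)* Assumptions 1 and 3 give $\|g(u,w')-g(u,w)\|\le L\ell_w\|w'-w\|$. If $p\in\mathcal U^*(w')$, then
$$\sigma\,r(p,w)\le\Gamma(p,w)\le L\ell_w\|w'-w\|.$$
Thus $r$ is Lipschitz in $w$.

For $u\in\mathcal C$, take $p\in\mathcal U^*(w')$ nearest to $u$. Integrating the difference of gradients along $[p,u]$ gives
$$\begin{aligned}\Delta(u,w')-\Delta(u,w)&\le[\Phi(u,w')-\Phi(p,w')]-[\Phi(u,w)-\Phi(p,w)]\\&\le L\ell_w\,r(u,w')\,\|w'-w\|.\end{aligned}\tag{16}$$
So $\Delta$ is Lipschitz on bounded subsets of $\mathcal C\times\mathcal W_c$. Along any absolutely continuous curve $\hat u$ in $\mathcal C$,
$$\tfrac{d}{dt}\Delta(\hat u,w_t)\le g(\hat u,w_t)^\top\dot{\hat u}+L\ell_w\,\zeta(\hat u,w_t)\|\dot w\|.\tag{17}$$

*(3 – A descent inequality with error)* Let $\hat u\in\mathcal C$ and $q\in\mathbb R^m$, and evaluate $g$ and $D$ at $\hat u$. Define $v$ by $\hat u+\eta v=\Pi_{\mathcal C}\{\hat u-\eta(g+q)\}$. We claim that
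$$2g^\top v\le\|q\|^2-\|v\|^2-D,\qquad \|v\|\le\|q\|+\sqrt D.\tag{18}$$
The vector $\mathsf n=-(v+g+q)$ is normal to $\mathcal C$ at $\hat u+\eta v$. Whenever $\hat u+\eta v'\in\mathcal C$, we therefore have $\mathsf n^\top v'\le\mathsf n^\top v$, and
$$\begin{aligned}-2g^\top v'-\|v'\|^2&=2(v+q)^\top v'-\|v'\|^2+2\,\mathsf n^\top v'\\&\le\|v+q\|^2+2\,\mathsf n^\top v\\&=\|q\|^2-\|v\|^2-2g^\top v.\end{aligned}$$
Maximizing over $v'$ proves the first inequality. The second follows from (9) and nonexpansiveness of the projection.

*(4 – Change of variables)* The initial input may be infeasible. Also, $\Delta$ need not be $O(r^2)$ when constraints are active. A shift of the input deals with both difficulties.

Let $u_0^*$ be the input of an optimal pair nearest to $(x(0),u(0))$, and set
$$d(t)=e^{-t}(u(0)-u_0^*),\qquad \hat u=u-d,\qquad \rho=\|d\|/\eta\le e^{-t}\|z(0)\|/\eta.$$
Let $P(t)\in\mathcal C$ be the projected point in (6). Then $\dot{\hat u}=P-\hat u$ and $\hat u(0)=u_0^*$. By convexity,
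$$\hat u(t)=e^{-t}u_0^*+\int_0^te^{-(t-s)}P(s)\,ds\in\mathcal C.$$

In Steps 4–7, the quantities $g,D,\Delta,\zeta$ are evaluated at $(\hat u,w_t)$. Put
$$v=\dot{\hat u}/\eta,\qquad q=F(x,u)+e-g-d/\eta.$$
Then $\hat u+\eta v=\Pi_{\mathcal C}\{\hat u-\eta(g+q)\}$, so (18) applies. Moreover, $\dot u=\eta v-d$, and
$$\|q\|\le Ly+\|e\|+(1+\eta\ell)\rho,\qquad \|z\|\le y+\zeta+\eta\lambda\rho.\tag{19}$$

*(5 – Dissipation inequality)* Define
$$E=\frac{2\Delta}{\eta}+\frac{S(x,u,w_t)}{\eta^2\beta^2},\qquad Y=\frac{y}{\eta\beta},\qquad R=(D+Y^2)^{1/2}.$$
Since $E\le D/(\eta\mu_\eta)+s_2Y^2$, we have $aE\le R^2$. From (2), (17), and $\zeta\le\sqrt D/\sigma_\eta$,
$$\dot E\le2g^\top v+(\|v\|+\rho)^2-Y^2+c_2R\|\dot w\|.$$
Apply both inequalities in (18). The terms $\|v\|^2$ cancel, leaving
$$\dot E\le(\|q\|+\rho)^2-R^2+R\,(2\rho+c_2\|\dot w\|).\tag{20}$$
At time zero, $\Delta=0$. By (4),
$$E(0)\le\frac{s_2\lambda^2}{\eta^2\beta^2}\|z(0)\|^2.\tag{21}$$

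*(6 – Proof of (ii))* By (7), (19), and Cauchy–Schwarz,
$$\|q\|+\rho\le\eta\beta(L+\gamma)Y+\frac{\gamma}{\sigma_\eta}\sqrt D+\delta+(c_1-2)\rho\le\theta R+\delta+(c_1-2)\rho.$$
Fix a horizon $T$ on which $\dot w$ is essentially bounded. Let $B(t)=B_0+B_1e^{-t}$, where
$$B_0=\frac{\delta+c_2\operatorname{ess\,sup}_{[0,T]}\|\dot w\|}{1-\theta},\qquad B_1=\frac{c_1\|z(0)\|}{\eta(1-\theta)}.$$

Put $\nu=\sqrt{aE}\le R$. Whenever $\nu>B$, we have $\|q\|+\rho\le\theta R+(1-\theta)B\le R$. Hence $(\|q\|+\rho)^2\le R(\|q\|+\rho)$, and (20) gives
$$\dot E\le-(1-\theta)R(R-B)\le-(1-\theta)\nu(\nu-B).$$
Thus $\dot\nu\le-\frac\alpha2(\nu-B)$ whenever $\nu>B$.

Because $\alpha\le1$, the function
$$\bar\nu(t)=B_0+(\nu(0)+2B_1)e^{-\alpha t/2}-B_1e^{-t}$$
satisfies $\bar\nu\ge B$, $\bar\nu(0)\ge\nu(0)$, and $\dot{\bar\nu}\ge-\frac\alpha2(\bar\nu-B)$. The difference $\nu-\bar\nu$ is therefore nonincreasing wherever it is positive. It follows that $\nu\le\bar\nu$ on $[0,T]$.

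Finally, $\zeta^2\le2\Delta/\chi$ and $y^2\le S/s_1$. By (19) and Cauchy–Schwarz,
$$\|z\|\le\Big(\frac\eta\chi+\frac{\eta^2\beta^2}{s_1}\Big)^{1/2}\sqrt E+\eta\lambda\rho\le(1-\theta)\kappa_3\,\bar\nu+\lambda e^{-t}\|z(0)\|.$$
By (21), $\nu(0)\le\lambda\|z(0)\|/(\eta\beta)$. Setting $t=T$ gives (8) with the stated constants.

*(7 – Proof of (iii))* Integrating (20) and using $E(T)\ge0$ gives
$$\|R\|_T^2\le E(0)+(\|q\|_T+\|\rho\|_T)^2+\|R\|_T\,(2\|\rho\|_T+c_2\|\dot w\|_T).$$
Solving this quadratic inequality and applying (19), we obtain
$$\|R\|_T\le\sqrt{E(0)}+L\|y\|_T+\|e\|_T+(4+\eta\ell)\|\rho\|_T+c_2\|\dot w\|_T.$$
On the other hand, (19), Cauchy–Schwarz, and the definition of $\gamma_\eta$ give
$$\begin{aligned}L\|y\|_T+\gamma_\eta\|z\|_T&\le\eta\beta(L+\gamma_\eta)\|Y\|_T+\frac{\gamma_\eta}{\sigma_\eta}\|\sqrt D\|_T+\gamma_\eta\eta\lambda\|\rho\|_T\\&\le\|R\|_T+\gamma_\eta\eta\lambda\|\rho\|_T.\end{aligned}$$
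Combine the two estimates and cancel $L\|y\|_T$. Both $\sqrt{E(0)}$ and $\|\rho\|_T$ are bounded by multiples of $\|z(0)\|$, uniformly in $T$. This proves (11). Lemma 1 gives $\sigma_\eta\to\sigma$, and hence $\gamma_\eta\to\sigma$.

*(8 – Sufficiency with uniform constants)* Let $\gamma<\sigma$. Since $\theta\to\gamma/\sigma$ as $\eta\to0$, part (ii) shows that all small gains tolerate $\gamma$. The uniform constants in (i) require a different Lyapunov function.

Fix $\tau>0$ such that $\theta_0:=\gamma/\sigma+\tau(\ell+\gamma\lambda)<1$, and let $\eta\le\tau$. Define
$$M(u,w)=\min_{p\in\mathcal C}\Big\{\Delta(p,w)+\frac{\|u-p\|^2}{2\tau}\Big\},\qquad V=M+\frac{S}{2\beta^2(\tau+\eta)}.$$
Let $p$ be any minimizer, and put $G=(u-p)/\tau$. Then $G-g(p,w)\in N_{\mathcal C}(p)$, so
$$\zeta(p,w)\le\frac{\|G\|}\sigma,\qquad \|z\|\le y+\Big(\frac1\sigma+\lambda\tau\Big)\|G\|,\qquad \frac\tau2\|G\|^2\le M\le\frac{\|z\|^2}{2\tau}.$$
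Together with (4), these bounds show that $V$, $\|z\|^2$, and $\|G\|^2+y^2$ are comparable, with constants independent of $\eta$.

The minimizers are locally bounded, so $M$ is locally Lipschitz by Step 2. Holding $p$ fixed and using (16) gives
$$\dot M\le G^\top\dot u+\frac{L\ell_w}{\sigma}\|G\|\,\|\dot w\|.$$

Now put $v=\dot u/\eta$ and $q=F(x,u)+e-g(p,w)$. By (7), $\|q\|\le\theta_0\|G\|+(L+\gamma)y+\delta$. Hence
$$\|q\|^2\le\theta_0\|G\|^2+\frac{((L+\gamma)y+\delta)^2}{1-\theta_0}.\tag{22}$$
Monotonicity of $N_{\mathcal C}$ between $u+\eta v$ and $p$ gives $(v+q+G)^\top(\tau G+\eta v)\le0$. By Young's inequality,
$$2(\tau+\eta)G^\top v\le(\tau+\eta)\|q\|^2-\tau\|G\|^2-\eta\|v\|^2.$$
When this is combined with (2), the terms $\|v\|^2$ cancel again:
$$\dot V\le\frac\eta2\Big(\|q\|^2-\frac{\tau}{\tau+\eta}\|G\|^2\Big)-\frac{y^2}{4\beta^2\tau}+C\sqrt V\,\|\dot w\|.$$
Here and below, $c$ and $C$ denote positive constants independent of $\eta$.

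Insert (22). For small $\eta$, the difference $\tau/(\tau+\eta)-\theta_0$ is bounded away from zero, and the positive $O(\eta)y^2$ term is absorbed by the negative one. A further use of Young's inequality gives
$$\dot V\le-c\eta V+C\eta\delta^2+\frac C\eta\|\dot w\|^2.$$
The comparison lemma yields (8) with $\alpha=c\eta$ and with $\kappa_1$, $\eta\kappa_2$, and $\kappa_3$ bounded. ∎
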